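\documentclass[a4paper]{article}
\usepackage[left=3cm,right=3cm,top=2.5cm,bottom=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,algorithm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\numberwithin{algorithm}{section}
\newcommand{\RS}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hmu}{\hat\mu}
\newcommand{\tr}{\operatorname{tr}}
\begin{document}

\title{Linear convergence of Anderson acceleration\\ at singular and nearly singular fixed points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Anderson acceleration of depth one when the Jacobian of the fixed-point function has a simple eigenvalue equal or close to $1$. The underlying iteration is then sublinear or arbitrarily slow, and contraction-based theory gives no uniform rate.
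At a singular fixed point of H\"older order $\nu$, we give a sharp spectral criterion for the stability of a Q-linearly convergent regime of the unmodified method. Its factor is the root $\rho_\nu$ of $\rho^{1+\nu}+\rho^\nu=1$, which equals $(\sqrt5-1)/2$ at a smooth fold.
We then show that, with a fixed and sufficiently large number of fixed-point sweeps per step, the method converges with this factor from starting points that need not be near the solution.
With a safeguard that is never active in the singular case, every factor above $\rho_\nu$ holds from the first step, uniformly in the dimension and in the distance to singularity.
For the nonsymmetric algebraic Riccati equation of transport theory, this gives the minimal solution to relative accuracy $\eps$ from the zero vector in $O(\log(1/\eps))$ function evaluations. The constant is independent of the mesh and of the parameters, up to and including the critical case.
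We also treat two convection-diffusion-reaction problems.
\end{abstract}

\section{Introduction}

This paper concerns the fixed-point iteration
\begin{equation}\label{picard}
 x_{k+1}=g(x_k),\qquad k=0,1,2,\ldots,
\end{equation}
for the nonlinear system $f(x)=g(x)-x=0$ in $\RS^n$, when $g'(x^*)$ has an eigenvalue at or near $1$ at the solution $x^*$. This happens at turning points of parameter-dependent problems and in conservative transport. At such a point the error of \eqref{picard} typically decays like $1/k$. For nearby problems it decays linearly, with a factor that tends to $1$. These are the problems for which acceleration is most needed.

Anderson acceleration \cite{Anderson} is the standard derivative-free remedy. We study depth one, denoted AA(1), in the form of Algorithm~\ref{alg}. For $\sigma=0$ this is ordinary undamped AA(1), applied to the $p$-fold composition $g^p$. For $\sigma>0$ the stored differences are no longer updated once a step has reduced the residual by the factor $\sigma$. This rule resembles the reuse of Jacobians in chord-type methods \cite{Kelley}.

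\begin{algorithm}[h]
\caption{AA(1) with $p$ sweeps per step and threshold $\sigma$}\label{alg}
Given $p\ge1$, $\sigma\in[0,1)$ and $x_0$, let $G=g^p$, $G_k=G(x_k)$ and $F_k=G_k-x_k$. Set $x_1=G_0$. For $k=1,2,\ldots$, do:
\begin{itemize}[leftmargin=4.5em,itemsep=0em,topsep=0.2em]
\item[Step 1.] Compute $G_k$ and $F_k$. If $F_k=0$, set $x_j=x_k$ for all $j>k$ and stop.
\item[Step 2.] If $\|F_j\|\ge\sigma\|F_{j-1}\|$ for all $2\le j\le k$, set $\Delta G=G_k-G_{k-1}$ and $\Delta F=F_k-F_{k-1}$. Otherwise keep the previous pair $(\Delta G,\Delta F)$, which is then called \emph{frozen}.
\item[Step 3.] Set $\beta_k=-\langle F_k,\Delta F\rangle/\|\Delta F\|^2$, the minimizer of $\|F_k+\beta\Delta F\|$.
\item[Step 4.] Set $x_{k+1}=G_k+\beta_k\Delta G$.
\end{itemize}
\end{algorithm}

The theory of linear convergence for Anderson acceleration has been developed at regular solutions. Toth and Kelley \cite{TK} and Chen and Kelley \cite{CK} proved local convergence for contractions. Evans et al.\ \cite{EPRX} and Pollock and Rebholz \cite{PR21} obtained one-step bounds in terms of the gain of the least-squares problem, the latter also for certain noncontractive maps. Convergence factors below the contraction factor were established by Garner, Lerman and Zhang \cite{GLZ} and by Lerman and Zhang \cite{LZ}. Quartz, Liu and De Sterck \cite{QLD} found that AA(1) converges globally for Lipschitz constants below $(3+2\sqrt5)/11$, and that this threshold is sharp. Rebholz and Xiao \cite{RX} showed that sublinear iterations are accelerated locally. None of these results gives a linear rate when $f'(x^*)$ is singular, or a rate that stays bounded away from $1$ as a singular problem is approached.

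More is known for other methods. The scalar secant method converges linearly at a root of multiplicity $d$, with the factor that solves $\rho^d+\rho^{d-1}=1$; see D\'iez \cite{Diez}. Decker and Kelley \cite{DK} obtained the factor $(\sqrt5-1)/2$ for Broyden's method at a simple singular root, and Mannel \cite{Mannel} enlarged the domain of convergence. Both results require an accurate initial approximation of the Jacobian. The regime studied below, in which the iterates approach the solution along the null line, is the one found in \cite{DK}. Dallas and Pollock \cite{DP} analyzed Anderson acceleration of Newton's method at singular points. There the underlying iteration uses Jacobians and is already linearly convergent.

Our starting point is the work of Ling, Xiong and Liang \cite{LXL}. They studied local convergence for contractions with H\"older continuous Jacobians, and tested the method on a nonsymmetric algebraic Riccati equation (NARE) from transport theory. For $n=1024$, as the distance of the parameters from the singular case decreases from $10^{-4}$ to $10^{-9}$, their iteration count for \eqref{picard} grows from $2100$ to $304534$. The count for AA(1) changes from $119$ to $106$. As they note, their contraction hypothesis cannot be verified in this range. This raises the question of whether Anderson acceleration can converge at a rate that is unaffected by the singularity.

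We prove that it can. Our results are as follows.
\begin{enumerate}[label=(\arabic*),itemsep=0.1em]
\item At a simple singular fixed point, unmodified AA(1) has a regime with Q-factor $\rho_\nu$, the root of $\rho^{1+\nu}+\rho^\nu=1$. Whether this regime is stable is decided by the eigenvalues of an explicit compression of $g'(x^*)$ (Theorem~\ref{th:local}). No contractivity and no bound on the coefficients is assumed.
\item For fixed small $\sigma$ and fixed large $p$, Algorithm~\ref{alg} satisfies $\|x_k-x^*\|\le\bar\rho^{\,k}\|x_0-x^*\|$ for any prescribed $\bar\rho>\rho_\nu$, uniformly over a class of regular, nearly singular and singular problems (Theorem~\ref{th:uniform}). The singular problems attain $\rho_\nu$, and for them the safeguard is inactive. The result applies at every nondegenerate fold whose other eigenvalues are stable, from every point at which \eqref{picard} converges sublinearly (Corollary~\ref{cor:fold}).
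\item For the NARE, all hypotheses hold from $x_0=0$ with constants independent of the mesh and of the parameters (Theorem~\ref{th:nare}).
\end{enumerate}
The number $p$ is independent of the tolerance and of the distance to singularity, but we do not compute it. The experiments in \cite{LXL} use $p=1$, and our theorems do not cover those particular runs; see Remark~\ref{rem:p1}.

Section~\ref{sec:prelim} introduces the problem classes and two scalar lemmas. Section~\ref{sec:conv} contains the convergence results, Section~\ref{sec:appl} the applications, and Section~\ref{sec:concl} the conclusions.

\section{Preliminaries}\label{sec:prelim}

The norm $\|\cdot\|$ is induced by the inner product used in Algorithm~\ref{alg}. Inequalities between vectors are componentwise, $\circ$ is the Hadamard product, and $\one$ is the vector of ones. We write $A\asymp B$ if each of $A$, $B$ is at most a constant times the other. Throughout, $\nu\in(0,1]$ and $d=1+\nu$, and $\rho_\nu$ is the root in $(0,1)$ of
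\begin{equation}\label{rho}
 \rho^{1+\nu}+\rho^\nu=1 .
\end{equation}
For a fixed point $x^*$ of $g$ we put
\[
 M=g'(x^*),\qquad N(x)=g(x^*+x)-x^*-Mx .
\]
Given a vector $v$ and a linear functional $w$ with $\|v\|=w(v)=1$, we use the coordinates
\[
 x-x^*=tv+y,\qquad t=w(x-x^*),\qquad y\in Y:=\ker w .
\]
The coordinates of $x_k$ are $t_k$ and $y_k$.

\begin{definition}\label{def:sing}
Let $g$ be $C^1$ near its fixed point $x^*$. We call $x^*$ a \emph{simple singular fixed point of order $\nu$} if $1$ is an algebraically simple eigenvalue of $M$, with right and left eigenvectors $v$ and $w$, and if
\[
 \|N'(x)\|=O(\|x\|^\nu),\qquad N(tv)=-t^dq+o(t^d)\quad(t\downarrow0),\qquad w(q)\ne0 .
\]
\end{definition}

For $g\in C^2$ and $\nu=1$ we have $q=-\frac12g''(x^*)(v,v)$, and this is the usual nondegeneracy condition for a fold. The next definition lets the eigenvalue move away from $1$ and keeps track of constants.

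\begin{definition}\label{def:class}
Let $K\ge1$ and $\theta\in(0,1)$, and let $\varpi$ be a nondecreasing function with $\varpi(0+)=0$. A problem $(g,x^*,x_0)$, of any dimension, belongs to the class $\mathcal P=\mathcal P(\nu,K,\theta,\varpi)$ with \emph{gap} $\mu\ge0$ if
\begin{enumerate}[label=(A\arabic*),itemsep=0.1em]
\item $N$ is $C^1$ and $\|N'(x)\|\le K\|x\|^\nu$ for $\|x\|<1/K$, and $\|M^j\|\le Ke^{-\mu j}$ for $j\ge0$;
\item the errors $e_j=g^j(x_0)-x^*$ satisfy $\|e_0\|\ge1/K$ and $\|e_j\|\le Kj^{-1/\nu}$ for $j\ge1$;
\end{enumerate}
and if, in the case $\mu\le1/K$, also
\begin{enumerate}[label=(A\arabic*),itemsep=0.1em,start=3]
\item $M$ has right and left eigenvectors $v$, $w$ for the eigenvalue $e^{-\mu}$, with $\|v\|=w(v)=1$, $\|w\|\le K$, and $\|M^jy\|\le K\theta^j\|y\|$ for $y\in Y$;
\item $\|N(tv)+t^dq\|\le\varpi(t)t^d$ for $0<t<1/K$, where $\gamma:=w(q)\ge1/K$;
\item $w(e_j)\ge K^{-1}e^{-K\mu j}j^{-1/\nu}$ for $j\ge K$.
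\end{enumerate}
\end{definition}

These conditions involve only $g$ and the iteration \eqref{picard}, and not the accelerated iterates. Conditions (A2) and (A5) say that \eqref{picard} converges at its natural rate; the point $x_0$ may be far from $x^*$. By (A1), $\|q\|\le K$ and $\gamma\le K^2$.

The first lemma describes the secant method for the function $t^d$. For $0<r<1$ and $0<s<s'$, put
\[
 \beta(r)=\frac{r^d}{1-r^d},\qquad R(r)=1+\beta(r)\Big(1-\frac1r\Big)=\frac{1-r^\nu}{1-r^d},\qquad S(s,s')=sR(s/s').
\]

\begin{lemma}\label{lem:R}
The function $R$ maps $(0,1)$ into itself, $R(\rho_\nu)=\beta(\rho_\nu)=\rho_\nu$, and
\[
 -\frac12<\frac{rR'(r)}{R(r)}<0 .
\]
In particular, $R$ is a contraction in the variable $\log r$, and $S$ is increasing in each argument.
\end{lemma}

\begin{proof}
Clearly $0<R<1$, and the two identities follow from \eqref{rho}. Let $\psi(x)=x/(e^x-1)$. For $x>0$ the function $\psi$ decreases and $\psi(x)+x/2=(x/2)\coth(x/2)$ increases, with $-1/2<\psi'<0$. For $r=e^{-x}$ we have $rR'(r)/R(r)=[\psi(\nu x+x)-\psi(\nu x)]/x$. The mean value theorem completes the proof.
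\end{proof}

The second lemma concerns the scalar map that will model $g^p$. Its part (iii) shows that the singular case is the worst one for the secant method.

\begin{lemma}\label{lem:T}
Let $L\ge1$, $\hmu\in[0,L]$ and $\gamma\in[1/L,L]$. Let $T$ be the time-one map of $\dot\tau=-\hmu\tau-\gamma\tau^d$ on $[0,L]$, and put
\[
 \Phi(t)=t-T(t),\qquad \Psi=\Phi^{1/d},\qquad \chi(t)=\Phi(t)/t,\qquad \alpha=1-e^{-\hmu}.
\]
The following hold, with constants depending only on $\nu$ and $L$.
\begin{enumerate}[label=\textup{(\roman*)},itemsep=0.1em]
\item $T$ and $\Phi$ are increasing, $\Phi$ is convex, and $\Psi$ is concave. Hence $t\Phi'(t)\le d\,\Phi(t)$, and $s^d\Phi(t)\le\Phi(st)\le s\Phi(t)$ for $0\le s\le1$.
\item $T(t)\asymp t$, $\alpha\asymp\hmu$, and $\chi(t)-\alpha\asymp t\chi'(t)\asymp t^\nu$. Hence $\Phi(t)\asymp t(\hmu+t^\nu)$.
\item For $0<t<t'\le L$, the zero $t^\circ$ of the secant of $\Phi$ through $t$ and $t'$ satisfies $0\le t^\circ<t$ and $\Psi(t^\circ)\le S(\Psi(t),\Psi(t'))$.
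\end{enumerate}
\end{lemma}

\begin{proof}
The differential equation is linear in $\tau^{-\nu}$. Solving it gives
\[
 T(t)=e^{-\hmu}t(1+bt^\nu)^{-1/\nu},\qquad T'(t)=e^{-\hmu}(1+bt^\nu)^{-d/\nu},\qquad b=\nu\gamma\int_0^1e^{-\nu\hmu s}\,\mathrm ds\asymp1 .
\]
These formulas give (ii), the monotonicity of $T$ and $\Phi$, and the convexity of $\Phi$.

The function $\chi$ is a nonnegative, increasing, concave function of $t^\nu$. It is therefore an infimum of functions $c_0+c_1t^\nu$ with $c_0,c_1\ge0$. Each $(c_0+c_1t^\nu)^{1/\nu}$ is concave because $\nu\le1$, so $\chi^{1/\nu}$ is concave. Thus $\Psi=t^{1/d}(\chi^{1/\nu})^{\nu/d}$ is a weighted geometric mean of concave functions, and (i) follows.

For (iii), the convexity of $\Phi$ gives $t^\circ\ge0$. With $r=\Psi(t)/\Psi(t')$ we have $t^\circ=t+\beta(r)(t-t')$. A concave function lies below the extensions of its chords. Hence $\Psi(t^\circ)\le\Psi(t)+\beta(r)(\Psi(t)-\Psi(t'))=\Psi(t)R(r)$.
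\end{proof}

\section{Convergence results}\label{sec:conv}

In the proofs of this section we translate so that $x^*=0$.

\subsection{Local convergence at a singular fixed point}

Let $x^*$ be a simple singular fixed point of order $\nu$. With $f_k=f(x_k)$, unmodified AA(1) started from a pair $(x_0,x_1)$ reads
\begin{equation}\label{aa1}
 x_{k+1}=g(x_k)+\beta_k\big(g(x_k)-g(x_{k-1})\big),\qquad
 \beta_k=-\frac{\langle f_k,f_k-f_{k-1}\rangle}{\|f_k-f_{k-1}\|^2}.
\end{equation}
Let $\bar f_k=(1+\beta_k)f_k-\beta_kf_{k-1}$ be the minimized residual, and let $\Pi$ be the orthogonal projector onto $q^\perp$. For $u\in Y$, applying $w$ to $u=\Pi u+cq$ gives
\begin{equation}\label{proj}
 \|u\|\le\Big(1+\frac{\|w\|\|q\|}{|w(q)|}\Big)\|\Pi u\| .
\end{equation}
Hence $\Pi(M-I)$ is an isomorphism from $Y$ onto $q^\perp$. For $t_k>0$ we may therefore replace the coordinate $y_k$ by
\[
 \xi_k=t_k^{-d}\,\Pi(M-I)y_k .
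\]

\begin{lemma}\label{lem:step}
Suppose that $0<t_k<t_{k-1}=s$ and $\|y_{k-1}\|+\|y_k\|=O(s^d)$. Then, uniformly as $s\to0$,
\begin{equation}\label{stepa}
 f_j=(M-I)y_j-t_j^dq+o(s^d),\qquad j=k-1,k .
\end{equation}
If also $\beta_k=O(1)$, then
\begin{equation}\label{stepb}
 t_{k+1}=t_k+\beta_k(t_k-t_{k-1})+O(s^d),\qquad \Pi(M-I)y_{k+1}=\Pi M\bar f_k+o(s^d).
\end{equation}
\end{lemma}

\begin{proof}
We have $f_j=(M-I)y_j+N(x_j)$ and $N(x_j)=N(t_jv)+O(s^{\nu+d})$. This gives \eqref{stepa}. Let a bar denote the combination with weights $1+\beta_k$ and $-\beta_k$. Then $x_{k+1}=\bar x+\bar f_k$, and applying $w$ gives the first relation in \eqref{stepb}. Moreover $(M-I)\bar x=\bar f_k-\bar N$, so $(M-I)y_{k+1}=M\bar f_k-\bar N$. Since $\Pi q=0$, we have $\Pi\bar N=o(s^d)$.
\end{proof}

Let $B=\Pi M|_{q^\perp}$ be the compression of $M$ to $q^\perp$. We define the \emph{stability index}
\begin{equation}\label{index}
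 \Theta=\max\big\{|\zeta| : \zeta^2=\rho_\nu^{-1-2\nu}\lambda(\zeta-1)\text{ for an eigenvalue $\lambda$ of $B$}\big\},
\end{equation}
with $\Theta=0$ if $n=1$. For $0<\eps<\rho_\nu$ we also define the open set of pairs
\[
 W_\eps=\big\{(x_0,x_1): 0<t_0<\eps,\ |t_1/t_0-\rho_\nu|<\eps,\ \|y_0\|<\eps t_0^d,\ \|y_1\|<\eps t_1^d\big\}.
\]

\begin{theorem}\label{th:local}
Let $x^*$ be a simple singular fixed point of order $\nu$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $\Theta<1$, then for every $\eps$ there is $\eps'>0$ with the following property. For $(x_0,x_1)\in W_{\eps'}$ the iteration \eqref{aa1} is well defined, all pairs $(x_{k-1},x_k)$ lie in $W_\eps$, and
\begin{equation}\label{limits}
 \frac{\|x_{k+1}-x^*\|}{\|x_k-x^*\|}\to\rho_\nu,\qquad
 \frac{\|f_{k+1}\|}{\|f_k\|}\to\rho_\nu^{1+\nu},\qquad
 \beta_k\to\rho_\nu,\qquad \frac{\|\bar f_k\|}{\|f_k\|}\to0 .
\end{equation}
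\item If $\Theta>1$, $\nu=1$ and $g\in C^3$, then there is $\eps>0$ such that the iteration leaves $W_\eps$ for almost every initial pair in $W_\eps$.
\end{enumerate}
\end{theorem}

\begin{proof}
We describe the pair $(x_{k-1},x_k)$ by $s_k=t_{k-1}$ and $z_k=(r_k-\rho_\nu,\xi_k,\xi_{k-1})$, where $r_k=t_k/t_{k-1}$. Let $z_k$ be near $0$ and put $h=\|\xi_k\|+\|\xi_{k-1}\|$. The symbol $o(1)$ refers to $s_k\to0$ and is uniform in $z_k$. By \eqref{stepa},
\[
 f_j=t_j^d\big(-q+O(h)+o(1)\big),\qquad f_k-f_{k-1}=s_k^d\big((1-r_k^d)q+O(h)+o(1)\big).
\]
Hence the step is well defined, $\beta_k=\beta(r_k)+O(h)+o(1)$, and $\bar f_k=s_k^d(O(h)+o(1))$.

Since $\bar f_k$ is orthogonal to $f_k-f_{k-1}$, its component along $q$ is $s_k^d(O(h^2)+o(1))$. Its component in $q^\perp$ is $s_k^d\big((1+\beta_k)r_k^d\xi_k-\beta_k\xi_{k-1}+o(1)\big)$. Using $(1+\beta(r))r^d=\beta(r)$, we obtain
\[
 \bar f_k=s_k^d\big(\beta(r_k)(\xi_k-\xi_{k-1})+O(h^2)+o(1)\big).
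\]
Now \eqref{stepb} yields
\begin{equation}\label{blowup}
 r_{k+1}=R(r_k)+O(h)+o(1),\qquad
 \xi_{k+1}=\frac{\beta(r_k)}{(r_kr_{k+1})^d}\,B(\xi_k-\xi_{k-1})+O(h^2)+o(1).
\end{equation}

Deleting the remainders in \eqref{stepa} and \eqref{stepb} defines a smooth map $\mathcal T$ near $0$ such that
\[
 z_{k+1}=\mathcal T(z_k)+o(1),\qquad s_{k+1}=r_ks_k .
\]
By \eqref{blowup}, $\mathcal T(0)=0$ and $\mathcal T'(0)$ is block triangular. One diagonal block is the number $R'(\rho_\nu)\in(-1/2,0)$. The other is $(\xi,\xi')\mapsto(\rho_\nu^{1-2d}B(\xi-\xi'),\xi)$, whose spectral radius is $\Theta$.

(i) If $\Theta<1$, there are a norm $|\cdot|$ and a number $\vartheta<1$ such that $|z_{k+1}|\le\vartheta|z_k|+o(1)$ near $0$. Every sufficiently small ball in $z$ is therefore invariant once $s_1$ is small. In such a ball $s_k$ decreases geometrically, and hence $z_k\to0$. The formulas above then give \eqref{limits}.

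(ii) For $x=s\hat x$ we have $s^{-2}N(x)=\int_0^1(1-\tau)g''(\tau s\hat x)(\hat x,\hat x)\,\mathrm d\tau$, which is $C^1$ in $(s,\hat x)$. So $s_k^{-2}f_{k-1}$, $s_k^{-2}f_k$ and $\beta_k$ are $C^1$ functions of $(s_k,z_k)$. Consequently $(s_k,z_k)\mapsto(s_{k+1},z_{k+1})$ extends to a $C^1$ map on a full neighborhood of its fixed point $0$. Its derivative at $0$ has the eigenvalue $\rho_1$ together with those of $\mathcal T'(0)$.

Let $E^u\ne\{0\}$ and $E^c$ be the invariant subspaces for the eigenvalues of modulus $>1$ and $\le1$. Choose norms in which the derivative expands $E^u$ by at least $\vartheta_2$ and $E^c$ by at most $\vartheta_1$, where $1<\vartheta_1<\vartheta_2$. Consider two points of a small convex neighborhood of $0$ whose difference $\delta$ satisfies $|\delta^c|\le|\delta^u|$. The difference of their images satisfies the same inequality, and $|\delta^u|$ grows at least by the factor $(\vartheta_1+\vartheta_2)/2$. Hence each translate of $E^u$ contains at most one point whose orbit stays in the neighborhood. These points form a Borel set, which has measure zero by Fubini's theorem. The coordinates $(s,z)$ are a diffeomorphism for $s>0$, so (ii) follows.
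\end{proof}

\begin{remark}\label{rem:index}
If the eigenvalues of $B$ are real, then $\Theta<1$ exactly when they all lie in $(-\frac12\rho_\nu^{1+2\nu},\rho_\nu^{1+2\nu})$. For $\nu=1$ the right endpoint is $\sqrt5-2\approx0.236$. In general, $\Theta<1$ if the spectral radius of $B$ is below $\frac12\rho_\nu^{1+2\nu}$, and $\Theta>1$ if it exceeds $\rho_\nu^{1+2\nu}$. If $q\perp Y$, the eigenvalues of $B$ are those of $M$ other than $1$.
\end{remark}

\begin{remark}
In case (i) all residual differences are nearly parallel to $q$. Consider Anderson acceleration of any depth in which a column is discarded when its angle with the span of the newer columns is below a fixed tolerance, as in \cite{PR23}. For small $\eps'$ this method keeps only the newest column. It therefore generates the same sequence.
\end{remark}

\subsection{Convergence uniformly in the distance to singularity}

We now come to the main theorem. It uses the standard initialization $x_1=G(x_0)$.

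\begin{theorem}\label{th:uniform}
Let $\mathcal P$ be a class as in Definition~\ref{def:class}. There is $\sigma_0>0$ such that, for every $\sigma\in(0,\sigma_0]$ and $\bar\rho\in(\rho_\nu,1)$, there is $p_0=p_0(\mathcal P,\sigma,\bar\rho)$ with the following properties. For every $p\ge p_0$ and every problem in $\mathcal P$:
\begin{enumerate}[label=\textup{(\roman*)}]
\item Algorithm~\ref{alg} is well defined, and for all $k\ge0$,
\[
 \|x_k-x^*\|\le\bar\rho^{\,k}\|x_0-x^*\|,\qquad \|F_k\|\le\bar\rho^{\,(1+\nu)k}\|F_0\| .
\]
\item The pair can be frozen at step $k$ only if $\mu>0$ and $\|x_k-x^*\|\le\mu^{1/\nu}$.
\item If $\mu=0$, the algorithm is unmodified AA(1) for $G$, and the limits \eqref{limits} hold with $F$ in place of $f$.
\end{enumerate}
\end{theorem}

By (iii), the number $\rho_\nu$ in this theorem cannot be lowered for a class that contains a singular problem.

The proof rests on a comparison of $G$ with the model map $T$; comparing iterates near a fold with a flow is a classical device. We rescale $x$ by the factor $p^{1/\nu}$, which does not affect the algorithm. In the \emph{scaled variables} the map $g$ becomes $Mx+N_p(x)/p$, where $N_p(x)=p^{d/\nu}N(p^{-1/\nu}x)$. For $\|x\|<p^{1/\nu}/K$ we still have $\|N_p'(x)\|\le K\|x\|^\nu$.

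\begin{lemma}\label{lem:reduce}
Let $L\ge K^2$. There are $C,r_0>0$ and numbers $\delta_p\to0$, $\delta_p\ge1/p$, depending only on $\mathcal P$ and $L$, such that the following holds for all large $p$. If $\hmu:=p\mu\le L$, then in the scaled variables
\begin{align}
 \|G(x)-T(t)v\|&\le\delta_p\big(\Phi(t)+\|y\|\big)&&\text{if } 0<t\le L,\ \|y\|\le t,\label{reda}\\
 \|G(x)-(1-\alpha)tv\|&\le C\|x\|^d+\delta_p\|y\|&&\text{if }\|x\|\le r_0.\label{redb}
\end{align}
\end{lemma}

\begin{proof}
For $p\ge KL$ we have $\mu\le1/K$, so (A3) and (A4) apply. Let $x^{(i)}=t^{(i)}v+y^{(i)}$, $0\le i\le p$, be the orbit of $x$ under the scaled map.

To prove \eqref{reda}, let $\tau_i\in(0,t]$ be the value at time $i/p$ of the solution in Lemma~\ref{lem:T} that starts at $t$. Since $|\dot\tau|\le Ct$, variation of constants gives
\[
 \tau_{i+1}=e^{-\mu}\tau_i-\gamma\tau_i^d/p+O(t^d/p^2).
\]
Assume inductively that $\|x^{(i)}\|\le(K+3)t$ for $i<j$, where $j\le p$. By (A3),
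\begin{equation}\label{ybound}
 \|y^{(i)}\|\le K\theta^i\|y\|+Ct^d/p\quad(i\le j),\qquad\text{so that}\quad\sum_{i\le j}\|y^{(i)}\|\le Ct .
\end{equation}
Put $D_i=|t^{(i)}-\tau_i|$ and $\varpi_p=\varpi(Lp^{-1/\nu})+1/p$. We compare $N_p(x^{(i)})$ with $N_p(\tau_iv)$ and use (A4). This gives
\[
 D_{i+1}\le D_i+\frac Cp\Big(t^\nu\big(D_i+\|y^{(i)}\|\big)+\varpi_pt^d\Big),\qquad i<j .
\]
Since $D_0=0$, the discrete Gronwall inequality and \eqref{ybound} yield $D_j\le C\varpi_pt^d$. For large $p$ it follows that $\|x^{(j)}\|\le(K+3)t$, which closes the induction. At $j=p$ we get $\|G(x)-T(t)v\|\le C\varpi_pt^d+K\theta^p\|y\|$. As $t^d\le C\Phi(t)$, this proves \eqref{reda}.

For \eqref{redb} we use
\[
 x^{(j)}=M^jx+\frac1p\sum_{i<j}M^{j-1-i}N_p(x^{(i)}),\qquad \|M^j\|\le K .
\]
If $r_0$ is small, induction gives $\|x^{(j)}\|\le2K\|x\|$ and $\|x^{(j)}-M^jx\|\le K^2(2K\|x\|)^d$. It remains to note that $M^px=(1-\alpha)tv+M^py$.
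\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:uniform}]
Fix $L\ge4K^4$ so large that $\eps_0:=Ke^{-L/4}$ satisfies $5\eps_0\le\min\{1/4,\rho_\nu^2\}$. Whenever we take $p$ large below, the threshold is independent of $k$ and of the problem in $\mathcal P$.

\medskip\noindent
\emph{Step 1: the case $p\mu>L$.}
The norm $|x|=\sup_je^{\mu j}\|M^jx\|$ satisfies $\|x\|\le|x|\le K\|x\|$ and $|Mx|\le e^{-\mu}|x|$. If $|x|\le K^2p^{-1/\nu}$ and $p$ is large, then
\[
 |g(x)|\le\big(e^{-L/p}+K^4/p\big)|x|\le\big(1-L/(4p)\big)|x| .
\]
Hence $\|G(x)\|\le\eps_0\|x\|$ for $\|x\|\le Kp^{-1/\nu}$. By (A2) this ball contains $x_1$, and $\|G(x_0)\|\le\eps_0\|x_0\|$ for large $p$.

Suppose that $\|x_j\|\le\frac14\|x_{j-1}\|$ for $1\le j\le k$. A pair formed from $x_{j-1}$ and $x_j$ then satisfies $\|\Delta G\|\le\frac54\eps_0\|x_{j-1}\|$ and $\|\Delta F\|\ge(\frac34-\frac54\eps_0)\|x_{j-1}\|$. Thus $\|\Delta G\|\le2\eps_0\|\Delta F\|$, whether or not the pair is frozen, and
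\[
 \|x_{k+1}\|\le\|G_k\|+2\eps_0\|F_k\|\le4\eps_0\|x_k\| .
\]
By induction, $\|x_k\|\le(4\eps_0)^k\|x_0\|$ and $\|F_k\|\le(5\eps_0)^k\|F_0\|$. This proves (i). For $k\ge1$ we have $\|x_k\|^\nu\le K/p<\mu$, which proves (ii).

\medskip
From now on $\hmu=p\mu\le L$, and we use the scaled variables. Write $\Phi_k=\Phi(t_k)$, $\Psi_k=\Psi(t_k)$, $\delta=\delta_p$ and $\eps=\sqrt\delta$. The constants $C$, and those in $O(\cdot)$, depend only on $\mathcal P$. The constants in $O_\sigma(\cdot)$ may also depend on $\sigma$. In Steps 2--5, $o(1)$ tends to zero as $p\to\infty$ for fixed $\sigma$, uniformly in $k$ and in the problem.

\medskip\noindent
\emph{Step 2: the first two iterates.}
By (A2) and (A5), $e^{-KL}/K\le t_1\le K^2\le L$. We apply (A1)--(A3) to the last $\lfloor p/2\rfloor$ sweeps that produce $x_1$. These give $\|y_1\|\le C(\theta^{p/2}+1/p)\le C/p$. By \eqref{reda}, $G_1=T(t_1)v+O(\delta)$.

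The vectors $G_0=x_1$, $G_1$ and $F_1$ are bounded, whereas $\|x_0\|\ge p/K$. Hence
\begin{equation}\label{start}
 \|F_0\|\ge\frac p{2K},\qquad \beta_1=O(1/p),\qquad x_2=T(t_1)v+O(\delta).
\end{equation}
By Lemma~\ref{lem:T} there is $c_0=c_0(\mathcal P)>0$ with $\Phi_2\ge c_0$ and $c_0\le\Phi_2/\Phi_1\le1-c_0$. Also $\|F_j\|=(1+o(1))\Phi_j$ for $j=1,2$, by \eqref{reda}. We require $\sigma_0\le c_0/2$, so that the pair is not frozen at $k=2$.

Put $R_\sigma=R((\sigma/2)^{1/d})$ and $A=L\rho_\nu^{-2}$. Fix a number $\bar r$ with $\max\{1-c_0,R_\sigma^d\}<\bar r<1$. Let $(\mathrm I_k)$ be the statement that the pair is not frozen at step $k$ and that
\begin{gather*}
 0<t_k<t_{k-1}\le L,\qquad \sigma/2\le\Phi_k/\Phi_{k-1}\le\bar r,\\
 \|y_j\|\le\eps\Phi_j\quad\text{and}\quad\Psi_j\le A\bar\rho^{\,j}\qquad(j=k-1,k).
\end{gather*}
We have shown that $(\mathrm I_2)$ holds for large $p$.

\medskip\noindent
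\emph{Step 3: one accelerated step.}
Assume $(\mathrm I_k)$. By \eqref{reda}, for $j=k-1,k$,
\[
 G_j=T(t_j)v+O(\delta\Phi_j),\qquad F_j=-\Phi_j\big(v+O(\eps)\big).
\]
Let $D=\Phi_{k-1}-\Phi_k\ge(1-\bar r)\Phi_{k-1}$, and let $s=D/(t_{k-1}-t_k)\in(0,1)$ be the secant slope of $\Phi$. Then
\begin{equation}\label{pair}
 \Delta F=D\big(v+O_\sigma(\eps)\big),\qquad \Delta G=-D\big((s^{-1}-1)v+O_\sigma(\delta)\big),
\end{equation}
and $\beta_k=(1+O_\sigma(\eps))\Phi_k/D$. The zero of the secant is
\[
 t^\circ=t_k-\Phi_k/s=T(t_k)-(s^{-1}-1)\Phi_k .
\]
Since $t^\circ\ge0$, we have $\Phi_k/s\le t_k$. It follows that
\begin{equation}\label{next}
 t_{k+1}=t^\circ+O_\sigma(\eps t_k),\qquad \|y_{k+1}\|=O_\sigma(\delta\Phi_k).
\end{equation}
By Lemmas~\ref{lem:R} and~\ref{lem:T}, $\Phi(t^\circ)\le R_\sigma^d\Phi_k$ and $t^\circ\le R_\sigma t_k$. Thus $t_{k+1}<t_k$ for large $p$. We claim that
\begin{equation}\label{Fnext}
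 \|F_{k+1}\|=\Phi(t^\circ)+o(1)\Phi_k .
\end{equation}

Suppose first that $t_{k+1}\ge\sqrt\eps\,t_k$. Then $\|y_{k+1}\|\le t_{k+1}$, and \eqref{reda} gives $\|F_{k+1}\|=\Phi_{k+1}+o(1)\Phi_k$. Since $\Phi'\le d\,\Phi_k/t_k$ on $[0,t_k]$, we get from \eqref{next} that
\begin{equation}\label{Phinext}
 \Phi_{k+1}=\Phi(t^\circ)+o(1)\Phi_k .
\end{equation}
This proves \eqref{Fnext} in the first case.

Suppose next that $t_{k+1}<\sqrt\eps\,t_k$. By \eqref{next} and $t^\circ\ge0$, both $t^\circ$ and $\|x_{k+1}\|$ are $o(1)t_k$. Therefore $\Phi(t^\circ)=o(1)\Phi_k$. By \eqref{redb} and Lemma~\ref{lem:T}(ii),
\[
 \|F_{k+1}\|\le\alpha|t_{k+1}|+2\|y_{k+1}\|+C\|x_{k+1}\|^d=o(1)\Phi_k .
\]
So \eqref{Fnext} holds in the second case as well.

\medskip\noindent
\emph{Step 4: the pair is updated.}
Assume $(\mathrm I_k)$ and $\|F_{k+1}\|\ge\sigma\|F_k\|$. For large $p$ this excludes the second case of Step 3. Then \eqref{Fnext} and \eqref{Phinext} give $\sigma/2\le\Phi_{k+1}/\Phi_k\le\bar r$. By \eqref{next}, $\|y_{k+1}\|=O_\sigma(\delta)\Phi_{k+1}\le\eps\Phi_{k+1}$. Finally, Lemma~\ref{lem:T}(iii) and the monotonicity of $S$ give
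\[
 \Psi(t^\circ)\le S(A\bar\rho^{\,k},A\bar\rho^{\,k-1})=A\bar\rho^{\,k}R(\bar\rho)\le A\bar\rho^{\,k}\rho_\nu .
\]
Hence $\Phi_{k+1}\le(A\bar\rho^{\,k})^d(\rho_\nu^d+o(1))\le(A\bar\rho^{\,k+1})^d$. This proves $(\mathrm I_{k+1})$.

\medskip\noindent
\emph{Step 5: the pair is frozen.}
Assume $(\mathrm I_k)$ and $\|F_{k+1}\|<\sigma\|F_k\|$. The pair \eqref{pair} is then used in all later steps. We first show that the problem has become nearly linear.

Put $\eta=(2\sigma)^{1/d}$. By \eqref{Fnext}, $\Phi(t^\circ)\le\eta^d\Phi_k$, and so $t^\circ\le\eta t_k$. This is the same as $\chi(t_k)\ge(1-\eta)s$. By convexity, $s\ge\Phi'(t_k)=\chi(t_k)+t_k\chi'(t_k)$. For $\eta\le1/2$ it follows that $t_k\chi'(t_k)\le2\eta\chi(t_k)$. Lemma~\ref{lem:T}(ii) turns this into $t_k^\nu\le C\eta(\alpha+t_k^\nu)$. Therefore, if $\sigma_0$ is small,
\begin{equation}\label{linear}
 \alpha>0,\qquad t_k^\nu\le C\eta\alpha\le\hmu,\qquad t_k\le r_0,\qquad s=\alpha(1+O(\eta)),\qquad \alpha t_k\le\Phi_k\le2\alpha t_k .
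\end{equation}

Take $p$ so large that $\delta$ and the $O_\sigma$ terms in \eqref{pair} are at most $\eta$. For $x=tv+y$ put
\[
 m=\alpha|t|+\|y\|,\qquad |x|_*=\alpha|t|+\eta^{-1/2}\|y\|\ge m .
\]
Suppose that $|x|_*\le\alpha t_k$. Then $\|x\|\le m/\alpha\le t_k$, and so $\|x\|^d\le C\eta m$. By \eqref{redb},
\[
 G(x)=(1-\alpha)tv+O(\eta m),\qquad G(x)-x=-\alpha tv-y+O(\eta m).
\]
By \eqref{pair}, the successor of $x$ under the frozen iteration is
\[
 x^+=(1-\alpha)tv-(s^{-1}-1)\big[\alpha t+\langle y,v\rangle+O(\eta m)\big]v+O(\eta m),
\]
where the bracket is a scalar. By \eqref{linear}, $\alpha(s^{-1}-1)=1-\alpha+O(\eta)$. The terms in $t$ therefore cancel to leading order, and we obtain $\alpha|t^+|\le\|y\|+C\eta m$ and $\|y^+\|\le C\eta m$. Thus
\[
 |x^+|_*\le C\sqrt\eta\,|x|_*\le\rho_\nu^2|x|_*
\]
if $\sigma_0$ is small. By \eqref{next} and \eqref{linear} we also have $|x_{k+1}|_*\le(\eta+o(1))\alpha t_k\le\rho_\nu^2\alpha t_k$. Induction now gives
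\begin{equation}\label{frozen}
 \|x_j\|\le\rho_\nu^{2(j-k)}t_k,\qquad \|F_j\|\le C\rho_\nu^{2(j-k)}\Phi_k,\qquad j>k .
\end{equation}
All restrictions placed on $\sigma_0$ depend only on $\mathcal P$.

\medskip\noindent
\emph{Step 6: proof of} (i) \emph{and} (ii).
While $(\mathrm I_k)$ holds, we have $\|x_j\|\le2t_j\le C\Psi_j$ and $\|F_j\|\le2\Psi_j^d$ for $j=k-1,k$. Together with \eqref{frozen}, this gives $\|x_k\|\le C\bar\rho^{\,k}$ and $\|F_k\|\le C\bar\rho^{\,dk}$ for all $k\ge1$. Since $\|x_0\|$ and $\|F_0\|$ are at least $p/(2K)$, assertion (i) follows for large $p$. By \eqref{linear} and \eqref{frozen}, a frozen step $j$ has $\hmu>0$ and $\|x_j\|^\nu\le\hmu$. In the original variables this is (ii).

\medskip\noindent
\emph{Step 7: proof of} (iii).
Let $\mu=0$. Then $(\mathrm I_k)$ holds for all $k\ge2$. Hence $t_k\to0$, $\|y_k\|=O(t_k^d)$, the $\beta_k$ are bounded, and $r_k=t_k/t_{k-1}\in[\sigma/2,\bar r^{1/d}]$. We now fix $p$, return to the original variables, and let $o(1)$ refer to $k\to\infty$.

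By the chain rule and induction on the sweeps, $0$ is a simple singular fixed point of $G$ of order $\nu$. The data $M$ and $q$ are replaced by $M^p$ and
\[
 q_p=\sum_{i<p}M^iq=p\gamma v+O(1).
\]
Let $\Pi$ and $\xi_k$ refer to $G$. Then $\|\Pi v\|=O(1/p)$, and so $\|\Pi M^p\|=O(1/p)$ by (A3). The constant in \eqref{proj} is bounded independently of $p$. We compare the least-squares coefficient with the competitor $\beta(r_k)$ and use \eqref{stepa} and \eqref{proj}. This gives
\[
 \|\bar F_k\|\le t_k^d\Big(O_\sigma\big(\|\xi_k\|+\|\xi_{k-1}\|\big)+o(1)\Big).
\]
By \eqref{stepb}, $\|\xi_{k+1}\|\le O_\sigma(1/p)(\|\xi_k\|+\|\xi_{k-1}\|)+o(1)$. For large $p$ it follows that $\xi_k\to0$ and $\bar F_k=o(t_k^d)$.

Applying $w$ to $\bar F_k$ and using \eqref{stepa}, we get $\beta_k=\beta(r_k)+o(1)$. Then $r_{k+1}=R(r_k)+o(1)$ by \eqref{stepb}. Lemma~\ref{lem:R} gives $r_k\to\rho_\nu$, and the limits \eqref{limits} follow.
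\end{proof}

For smooth problems, membership in a common class follows from the usual fold conditions.

\begin{corollary}\label{cor:fold}
Let $g_\tau$, $0\le\tau\le1$, be a jointly continuous family of maps on an open subset of $\RS^n$. Let $x^*(\tau)$ be a continuous branch of fixed points such that $g_\tau'(x^*(\tau))$ has spectral radius at most $1$. Suppose that:
\begin{enumerate}[label=\textup{(\roman*)},itemsep=0.1em]
\item $g_\tau'$ and $g_\tau''$ exist and are jointly continuous near $(0,x^*(0))$;
\item $g_0'(x^*(0))$ has the simple eigenvalue $1$, its other eigenvalues lie in the open unit disk, and $w(g_0''(x^*(0))(v,v))\ne0$;
\item $g_0^j(x_0)$ converges to $x^*(0)$, but not R-linearly.
\end{enumerate}
Then there is $\tau_0>0$ such that Theorem~\ref{th:uniform} holds with $\nu=1$ for all problems $(g_\tau,x^*(\tau),x_0)$, $0\le\tau\le\tau_0$, with the same $\sigma_0$ and $p_0$. The gap is zero at $\tau=0$.
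\end{corollary}

\begin{proof}
Choose the sign of $v$ so that $\gamma_0=w(q)>0$ at $\tau=0$. For small $\tau$ the simple eigenvalue $e^{-\mu}$ and its eigenvectors depend continuously on $\tau$. There are a fixed norm $|\cdot|$ and $\theta<1$ with $|My|\le\theta|y|$ on $Y$. This gives (A1), (A3) and (A4) uniformly.

Let $\mathcal C=\{0<|t|<r,\ |y|<\kappa|t|\}$. Choose $\kappa$, and then $r$ and $\tau_0$, small. The image of a point of $\mathcal C$ under $g_\tau$ then satisfies
\begin{equation}\label{cone}
 |y^+|<\kappa|t^+|,\qquad t^+=e^{-\mu}t-\gamma't^2\quad\text{with}\quad\gamma_0/2\le\gamma'\le2\gamma_0 .
\end{equation}

Let $(t_j,y_j)$ be the coordinates of $e_j$, and take $\tau=0$ first. If $e_j\notin\mathcal C$ for all large $j$, then $|t_j|\le|y_j|/\kappa$ and $|y_{j+1}|\le(\theta+o(1))|y_j|$, contrary to (iii). Since $e_j\to0$, it follows from \eqref{cone} that $e_j\in\mathcal C$ for all $j\ge j_0$, for some $j_0$. The $t_j$ then decrease to $0$, so they are positive.

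By continuity, for all small $\tau$ we have $e_{j_0}\in\mathcal C$ with $t_{j_0}$ bounded below by a positive constant. The half $t>0$ of $\mathcal C$ is invariant. In it, \eqref{cone} gives
\[
 1/t_j+\gamma_0/2\le1/t_{j+1}\le e^\mu/t_j+C .
\]
These inequalities yield (A2) and (A5).
\end{proof}

\section{Applications}\label{sec:appl}

\subsection{Nonsymmetric algebraic Riccati equation}

\subsubsection{Problem setting}

Let $\omega_i\in(0,1)$ and $c_i>0$, $1\le i\le n$, be the nodes and weights of a quadrature rule with $\sum c_i=1$ and $\sum c_i\omega_i=1/2$. For parameters $a\in[0,1)$ and $c\in(0,1]$, the NARE of transport theory \cite{Juang} is, entrywise,
\[
 (\delta_i+\hat\delta_j)X_{ij}=\Big(1+\sum_l\frac{c_lX_{il}}{2\omega_l}\Big)\Big(1+\sum_l\frac{c_lX_{lj}}{2\omega_l}\Big),\qquad
 \delta_i=\frac1{c\omega_i(1+a)},\quad\hat\delta_j=\frac1{c\omega_j(1-a)} .
\]
Lu \cite{Lu} showed that its minimal nonnegative solution is $X_{ij}=u_i^*\tilde u_j^*/(\delta_i+\hat\delta_j)$. Here $x^*=(u^*,\tilde u^*)\in\RS^{2n}$ is the minimal nonnegative fixed point of
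\begin{equation}\label{nare}
 g(x)=\one+\mathcal Q(x),\qquad \mathcal Q(u,\tilde u)=\big(u\circ P\tilde u,\ \tilde u\circ\tilde Pu\big).
\end{equation}
With $c_\pm=c(1\pm a)/2$, the matrices are
\begin{equation}\label{PP}
 P_{ij}=c_-c_jk_{ij},\qquad \tilde P_{ji}=c_+c_i(1-k_{ij}),\qquad
 k_{ij}=\frac{(1+a)\omega_i}{(1+a)\omega_i+(1-a)\omega_j}.
\end{equation}
The map \eqref{nare} is the one accelerated in \cite{LXL}.

We let $(a,c)$ range over $[0,0.9]\times[0.1,1]$. This rectangle contains the singular case $(0,1)$ and all test cases of \cite{LXL}. The proof below works equally for any other compact parameter set. We allow any inner product whose norm is within a factor $2$ of the weighted norm $\big(\sum c_i(u_i^2+\tilde u_i^2)\big)^{1/2}$. For the composite four-point Gauss rule used in \cite{LXL}, this includes the Euclidean inner product divided by $n$, which gives the usual algorithm.

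\subsubsection{Convergence independent of the mesh and the parameters}

\begin{theorem}\label{th:nare}
There are absolute constants $\sigma>0$ and $p_0$ with the following property. For every $p\ge p_0$, every $n$, every quadrature rule as above and every $(a,c)\in[0,0.9]\times[0.1,1]$, Algorithm~\ref{alg} applied to \eqref{nare} from $x_0=0$ converges to the minimal solution, and
\[
 \|x_k-x^*\|\le0.62^k\|x^*\|,\qquad k\ge0 .
\]
For $(a,c)=(0,1)$ the pair is never frozen, and $\|x_{k+1}-x^*\|/\|x_k-x^*\|\to(\sqrt5-1)/2$.
\end{theorem}

\begin{proof}
We show that all these problems lie in one class with $\nu=1$ and $\varpi=0$, and that the gap is zero at $(0,1)$. Theorem~\ref{th:uniform} with $\bar\rho=0.62$ then applies. Changing the norm by a bounded factor only changes $K$, so we use the weighted norm. The letters $C$ and $\kappa$ denote positive absolute constants that may vary from line to line. Constants with subscripts are fixed. By \eqref{PP},
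\begin{equation}\label{kernel}
 \kappa\omega_ic_j\le P_{ij},\tilde P_{ij}\le c_j .
\end{equation}

\emph{The solution.}
Define the moments $m(x)=c_+\sum c_iu_i$ and $\tilde m(x)=c_-\sum c_i\tilde u_i$, and let $\ell=m+\tilde m$. From \eqref{PP} we get the moment identities, of a kind familiar from radiative transfer \cite{Chandra},
\begin{equation}\label{moment}
 \ell(\mathcal Q(x))=m(x)\tilde m(x),\qquad \ell(Mx)=\tilde m^*m(x)+m^*\tilde m(x).
\end{equation}
Here $m^*=m(x^*)$ and $\tilde m^*=\tilde m(x^*)$.

The iterates $g^j(0)$ increase. Since $\ell(g(x))\le1+\ell(x)^2/4$, they satisfy $\ell\le2$, and they converge to $x^*$. Thus
\[
 \Gamma:=(1-m^*)+(1-\tilde m^*)\ge0,\qquad (1-m^*)(1-\tilde m^*)=1-c\ge0 .
\]
Hence $m^*,\tilde m^*\le1$. At $(a,c)=(0,1)$, symmetry gives $m^*=\tilde m^*=1$ and $\Gamma=0$. Furthermore,
\[
 1/u_i^*=1-(P\tilde u^*)_i\ge\tilde m^*-(P\tilde u^*)_i=c_-\sum_jc_j(1-k_{ij})\tilde u_j^*\ge\kappa .
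\]
The same argument applies to $\tilde u^*$. Therefore $\one\le x^*\le C\one$.

\emph{The Jacobian.}
We have $N=\mathcal Q$, and \eqref{kernel} gives $\|N'(x)\|\le C\|x\|$. Write $M=D+E$, where $D$ is the diagonal matrix with diagonal $(P\tilde u^*,\tilde Pu^*)$. In each block, the $i$th diagonal entry of $D$ lies in $[\kappa\omega_i,1-\kappa_0]$. The matrix $E$ has two off-diagonal blocks, with entries in $[\kappa\omega_ic_j,Cc_j]$.

Put $\|x\|_1=\ell(|x|)\le C\|x\|$. Then $\|Ex\|\le C\|x\|_1$. Consequently every sequence with $|z_{j+1}|\le M|z_j|$ satisfies
\begin{equation}\label{smooth}
 \|z_j\|\le(1-\kappa_0)^j\|z_0\|+C\sum_{i<j}(1-\kappa_0)^{j-1-i}\|z_i\|_1 .
\end{equation}
For $x\ge0$, the lower bounds on $D$ and $E$ give
\begin{equation}\label{minor}
 m(Ex)\ge\kappa\tilde m(x),\qquad \tilde m(Ex)\ge\kappa m(x),\qquad M^2x\ge E^2x+DEx\ge\ell(x)b,
\end{equation}
where both blocks of the vector $b$ have entries $\kappa\omega_i^2$. Since $\sum c_i\omega_i^2\ge1/4$, we have $m(b),\tilde m(b)\ge\kappa_1$.

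By \eqref{moment} and \eqref{minor}, for $x\ge0$,
\begin{equation}\label{mass}
 (1-\Gamma)\ell(x)\le\ell(Mx)\le\ell(x),\qquad \ell(M^3x)\le(1-\kappa_1\Gamma)\ell(x).
\end{equation}
Together with \eqref{smooth} and $\Gamma\le2$, this yields
\begin{equation}\label{power}
 \|M^j\|\le Ce^{-\kappa_2\Gamma j}.
\end{equation}

\emph{The fixed-point iterates.}
Let $z_j=x^*-g^j(0)$ and $s_j=\ell(z_j)$. Then $z_{j+1}=Mz_j-\mathcal Q(z_j)$. Since $0\le z_j\le x^*$, we have $0\le\mathcal Q(z_j)\le Dz_j$. Therefore $Ez_j\le z_{j+1}\le z_j$. By \eqref{minor}, $m(z_j)\asymp\tilde m(z_j)\asymp s_j\asymp s_{j+1}$. By \eqref{moment} and \eqref{mass},
\[
 \kappa s_j^2\le s_j-s_{j+1}\le\Gamma s_j+s_j^2/4 .
\]
Dividing by $s_js_{j+1}$ gives $1/s_j+\kappa\le1/s_{j+1}\le(1+C\Gamma)/s_j+C$. As $s_0\asymp1$, we conclude that
\begin{equation}\label{sj}
 \kappa e^{-C\Gamma j}/(j+1)\le s_j\le C/(j+1).
\end{equation}
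Now \eqref{smooth} gives $\|z_j\|\le C/(j+1)$. Also $\|z_0\|\ge1$, so (A2) holds.

Let $\Gamma_0>0$ be a small absolute constant, to be restricted below. If $\Gamma>\Gamma_0$, we take the gap $\mu=\kappa_2\Gamma$ and $K>1/(\kappa_2\Gamma_0)$. Then (A1) follows from \eqref{power}, and nothing more is required. It remains to treat $\Gamma\le\Gamma_0$.

\emph{The nearly singular case.}
Let $e^{-\mu}$ be the Perron root of the primitive matrix $M$. By \eqref{mass} and \eqref{power},
\[
 1-\Gamma\le e^{-\mu}\le e^{-\kappa_2\Gamma}.
\]
In particular, $\mu=0$ at $(a,c)=(0,1)$.

Let $h>0$ be the right Perron vector with $\|h\|=1$. If $\Gamma_0\le\kappa_0/2$, the equation $(e^{-\mu}I-D)h=Eh$ gives $\ell(h)\ge\kappa$. Since $h\ge M^2h\ge\ell(h)b$, we get $m(h),\tilde m(h)\ge\kappa$.

Let $\pi$ be the left Perron functional. We scale it so that $\pi(x)\le\ell(x)$ for all $x\ge0$, with equality for some $x\ge0$ that has $\ell(x)=1$. For that $x$, the vector $M^2x-b$ is nonnegative. Hence
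\[
 1-2\Gamma\le\pi(M^2x)\le\pi(b)+\ell(M^2x-b)\le\pi(b)+1-2\kappa_1 .
\]
Thus $\pi(b)\ge\kappa_1$ if $\Gamma_0\le\kappa_1/2$. For all $x\ge0$ it follows that
\[
 \kappa_1\ell(x)\le\pi(M^2x)\le\pi(x)\le\ell(x).
\]

We now use Doeblin's argument. The linear map $x\mapsto M^2x-\pi(x)b$ is nonnegative, and it agrees with $M^2$ on $\ker\pi$. Hence $\pi(|M^2y|)\le(1-\kappa_1)\pi(|y|)$ for $y\in\ker\pi$. By \eqref{smooth}, $\|M^jy\|\le C\theta^j\|y\|$ on $\ker\pi$, where $\theta<1$ depends only on $\kappa_0$ and $\kappa_1$.

This proves (A3) with $v=-h$ and $w=-\pi/\pi(h)$. It also proves (A1), provided that $\Gamma_0\le1-\theta$. Condition (A4) holds with $q=-\mathcal Q(h)$, because
\[
 w(q)=\pi(\mathcal Q(h))/\pi(h)\ge\kappa\,m(h)\tilde m(h)\ge\kappa .
\]
Finally, $w(e_j)=\pi(z_j)/\pi(h)\ge\kappa s_j$. So (A5) follows from \eqref{sj} and $\Gamma\le\mu/\kappa_2$.
\end{proof}

\begin{remark}
With $p=p_0$, relative accuracy $\eps$ costs $O(\log(1/\eps))$ evaluations of $g$, with an absolute constant. By \eqref{sj}, the iteration \eqref{picard} needs at least of the order of $1/\eps$ evaluations in the singular case. Newton's method combined with a shift converges quadratically for this equation \cite{BIP}, but it uses the Jacobian and its special structure. Algorithm~\ref{alg} uses only values of $g$.
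\end{remark}

\begin{remark}\label{rem:p1}
For this map, the regime of Theorem~\ref{th:local} is unstable when $p=1$ and the mesh is fine. Take $(a,c)=(0,1)$ and the composite Gauss rule. As $n\to\infty$,
\[
 \frac{\tr M}{2n}\ge\frac1n\sum_i(P\one)_i\to\frac12\int_0^1\!\!\int_0^1\frac{\omega}{\omega+\omega'}\,\mathrm d\omega\,\mathrm d\omega'=\frac14 .
\]
Moreover $\tr B\ge\tr M-\|M\|$. For large $n$, some eigenvalue of $B$ therefore has modulus greater than $\sqrt5-2$, and $\Theta>1$ by Remark~\ref{rem:index}. This is consistent with the counts in \cite{LXL}. In the nearly singular cases AA(1) mostly takes about $100$ steps there, whereas the residual factor $\rho_1^2\approx0.382$ would require about $30$.
\end{remark}

\subsection{Convection-diffusion-reaction equations}

Let $\mathcal L$ be the central difference approximation of $-(u_{xx}+u_{yy})+w_1u_x+w_2u_y$ on the unit square with zero boundary values. We fix a mesh size $h$ with $h\max\{|w_1|,|w_2|\}<2$, as in \cite{LXL}. Then $\mathcal L$ is an irreducible nonsingular M-matrix, so $\mathcal L^{-1}>0$. Powers of vectors are taken componentwise.

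The problem considered in \cite{LXL} has the fixed-point function $g(u)=\mathcal L^{-1}(\lambda|u|^\nu\circ u+\psi)$. Let $\psi>0$, and suppose that the branch of minimal positive solutions extends continuously to a turning point $u^*$, where $g'(u^*)$ has spectral radius $1$. Since $u^*>0$, the map $g$ is smooth there. We have $g'(u^*)>0$ and $g''(u^*)(v,v)>0$, so Perron's theorem gives condition (ii) of Corollary~\ref{cor:fold}.

The errors of \eqref{picard} from $u_0=0$ are negative. Hence $\|e_j\|\asymp|w(e_j)|$ and $w(e_{j+1})/w(e_j)\to1$, which gives condition (iii). Corollary~\ref{cor:fold} therefore yields uniform linear convergence from $u_0=0$ near and at the turning point. The limiting factor is $(\sqrt5-1)/2$, whatever the exponent in the equation.

The H\"older exponent does matter when the singular solution lies where $g'$ is not Lipschitz continuous. Let $\lambda_1$ be the principal eigenvalue of $\mathcal L$, and consider the absorption problem at resonance,
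\[
 \mathcal Lu=\lambda_1u-|u|^\nu\circ u,\qquad g(u)=\mathcal L^{-1}\big(\lambda_1u-|u|^\nu\circ u\big),\qquad u^*=0 .
\]
Here $M=\lambda_1\mathcal L^{-1}>0$ has Perron root $1$, the eigenvectors $v$ and $w$ are positive, and $q=\mathcal L^{-1}v^d>0$. So (A1), (A3) and (A4) hold with $\mu=0$.

Let $0<u_0\le sv$ with $(s\|v\|_\infty)^\nu\le\lambda_1/2$. The iterates $u_j=g^j(u_0)$ satisfy $\frac12Mu_j\le u_{j+1}\le Mu_j\le sv$. Moreover $w(u_j)-w(u_{j+1})\asymp w(u_j)^d$. Hence $\|u_j\|\asymp w(u_j)\asymp j^{-1/\nu}$, which gives (A2) and (A5).

By Theorem~\ref{th:uniform}(iii), unmodified AA(1) for $g^p$ with large $p$ converges with Q-factor exactly $\rho_\nu$. This factor is approximately $0.618$, $0.466$ and $0.285$ for $\nu=1$, $0.5$ and $0.2$. At a regular solution, by contrast, the factors observed in \cite{LXL} hardly depend on $\nu$.

\section{Conclusions}\label{sec:concl}

We have shown that Anderson acceleration of depth one can turn a sublinearly convergent fixed-point iteration into a linearly convergent one without derivatives. At a simple singular fixed point, the factor is the root of \eqref{rho}, and the stability of this regime is decided by the index \eqref{index}. With a fixed number of sweeps per step and a freezing rule, the singular problem is the worst case: every factor above $\rho_\nu$ holds uniformly in the distance to singularity. For the NARE of transport theory, this gives convergence from zero to the minimal solution at a rate independent of the mesh and the parameters.

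Three questions remain open. The first is to find practical values of $p_0$ and $\sigma_0$. The second is whether unmodified AA(1) still converges R-linearly from typical starting points when $\Theta>1$, as the experiments in \cite{LXL} suggest for the NARE. The third is the behavior at larger depths when nearly dependent columns are kept.

\end{document}
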